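# Divergence of three-step iterations for asymptotically nonexpansive mappings in every normed plane

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The classical strong convergence theorems for modified Mann, Ishikawa and three-step iterations of a completely continuous asymptotically nonexpansive mapping assume $\sum(k_n-1)<\infty$. We show that this cannot be weakened to $k_n\to1$ in any space of dimension at least two. Fix a multi-step mean value scheme whose exponents increase to infinity, whose step sizes have a divergent sum, and whose steps stay away from pure powers of the mapping. In every normed plane we construct an asymptotically nonexpansive self-mapping of a parallelogram whose Picard iterates converge uniformly, while from a generic starting point the scheme clusters at every point of a segment. We also show what survives without summability. For a completely continuous total asymptotically nonexpansive mapping on a bounded closed convex subset of a uniformly convex space, and under the usual control conditions, the three-step iterates approach a compact connected set of fixed points.

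**KEYWORDS:** three-step mean value scheme, summability condition, completely continuous mapping, cluster set, corrugation

## INTRODUCTION

Goebel and Kirk proved the basic fixed point theorem for mappings whose powers $T^n$ have Lipschitz constants $k_n\to1$ [1]. Schu approximated these fixed points in Hilbert space by $x_{n+1}=(1-\alpha_n)x_n+\alpha_nT^nx_n$, and obtained strong convergence when $T$ is completely continuous and $\sum(k_n-1)<\infty$ [2]. Rhoades carried this result to uniformly convex spaces [3]. Three-step versions are due to Xu and Noor [4], Suantai [5], and Nilsrakoo and Saejung [6]. Zuo [7] treated the total asymptotically nonexpansive mappings of Alber, Chidume and Zegeye [8]. All these iterations are cases of the following scheme.

**Algorithm 1** Fix $s\ge1$, positive integers $m_n$, and numbers $\pi^n_{ij}\ge0$ for $0\le j<i\le s$, with $\pi^n_i:=1-\sum_j\pi^n_{ij}\ge0$. Let $T$ be a self-mapping of a convex set $C$, and let $x_1\in C$. At step $n$ put
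$$w_0=x_n,\qquad w_i=\pi_i^nx_n+\sum_{j<i}\pi^n_{ij}T^{m_n}w_j\quad(1\le i\le s),\qquad x_{n+1}=w_s. \tag{1}$$

For $s=3$ and $m_n=n$ this is the three-step mean value scheme of [6, 7]:
$$\begin{aligned}z_n&=a_nT^nx_n+(1-a_n)x_n,\\ y_n&=b_nT^nz_n+c_nT^nx_n+(1-b_n-c_n)x_n,\\ x_{n+1}&=\alpha_nT^ny_n+\beta_nT^nz_n+\gamma_nT^nx_n+(1-\alpha_n-\beta_n-\gamma_n)x_n.\end{aligned}\tag{2}$$

The existence theorem needs only $k_n\to1$, whereas the convergence proofs use summability. Theorems 2 and 3 of [7] are stated without summability, but their proofs use it through Lemma 2 of that paper. One can avoid the assumption by adapting the exponents to $T$ [9] or by adding projection steps [10, 11]. We have found no published answer to whether the iterations themselves need it when $T$ is compact. The known failures of norm convergence for nonexpansive mappings [12, 13] depend on a lack of compactness, and the planar example of [14] concerns Lipschitz pseudocontractions.

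We show that the assumption cannot be omitted in any space of dimension at least two (Theorem 1). This holds for every scheme (1) satisfying conditions (H1)–(H3) below. These cover all the control conditions of [7], allow step sizes tending to zero, and allow exponents of arbitrarily fast prescribed growth. Theorem 2 gives the conclusion that remains true for (2).

The example is the time-one map of a flow that slows down very rapidly. Averaging pushes the iterates across the orbits of the flow at a very small angle. We bend the orbits so that a curve meeting them at such an angle can travel any distance along the fixed point set while staying arbitrarily close to it. The bending uses the corrugation method of Nash and Kuiper [15, 16], repeated at many scales near one curve. The resulting picture resembles Tukia's snowflake example [17]. Random walk descriptions of Mann iterations appear, for example, in [18].

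## PRELIMINARIES

All spaces are real, and $F(T)$ denotes the fixed point set of $T$.

**Definition 1** A mapping $T:C\to C$ is *asymptotically nonexpansive* if $\|T^nx-T^ny\|\le k_n\|x-y\|$ on $C$, with $k_n\to1$. It is *total asymptotically nonexpansive* if
$$\|T^nx-T^ny\|\le\|x-y\|+\nu_n\zeta(\|x-y\|)+\mu_n,$$
where $\mu_n,\nu_n\to0$ and $\zeta$ is continuous and strictly increasing with $\zeta(0)=0$. It is *completely continuous* if it is continuous and maps bounded sets to relatively compact sets.

We attach a random walk to step $n$ of (1). It starts at $s$. From $i$ it moves to $j<i$ with probability $\pi^n_{ij}$, and otherwise stops. Let $j_1>\dots>j_{Z_n}$ be the indices to which it moves, so that $0\le Z_n\le s$. Put $q_{n,k}=\mathbb P(Z_n=k)$. Equivalently, $\sum_kq_{n,k}\xi^k$ is the value of $w_s$ when $x_n=1$ and $T^{m_n}$ is replaced by multiplication by $\xi$.

**Definition 2** The scheme (1) is *admissible* if

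- (H1) $\{m_n\}$ is nondecreasing and unbounded;
- (H2) $\sum_n(1-q_{n,0})=\infty$;
- (H3) $\limsup_n\max_{k\ge1}q_{n,k}<1$.

For Schu's iteration this means $\sum\alpha_n=\infty$ and $\limsup\alpha_n<1$. A scheme violating (H2) does not even reach the fixed point of $x\mapsto x/2$.

If $Z_n'$ is an independent copy of $Z_n$, then
$$2\operatorname{Var}Z_n\ge\mathbb P(Z_n\ne Z_n')\ge\sum_{k\ge1}q_{n,k}(1-q_{n,k}).$$
Hence (H3) gives $c_0>0$ such that
$$\operatorname{Var}Z_n\ge c_0\,\mathbb EZ_n\quad\text{for all large }n. \tag{3}$$

**Remark 1** The control conditions for (2) in [7] are:

- (C1) $\liminf\alpha_n>0$, $\liminf\beta_n>0$, $\limsup(\alpha_n+\beta_n+\gamma_n)<1$, $\limsup c_n<1$;
- (C2) $\liminf\alpha_n>0$, $\liminf b_n>0$, $\limsup(b_n+c_n)<1$, $\limsup a_n<1$;
- (C3) $\liminf\alpha_n>0$, $\liminf c_n>0$, $\limsup(b_n+c_n)<1$;
- (C4) $\liminf\beta_n>0$, $0<\liminf a_n\le\limsup a_n<1$.

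Each implies admissibility. Under (C1), both $\mathbb P(Z_n=0)$ and $\mathbb P(Z_n\ge1)$ are eventually bounded away from zero. Under each of the others, the same holds for $\mathbb P(Z_n=1)$ and $\mathbb P(Z_n\ge2)$.

## MAIN RESULTS

In Lemmas 1–6 the scheme is admissible. The *points of step $n$* are the points $w_j$ and $T^{m_n}w_j$, $j<s$, in (1). We write $(y,u)$ for affine coordinates in a plane.

**Lemma 1** *Let $\Gamma$ be a $C^2$ function, and suppose that $T^{m_n}$ preserves $c=y-\Gamma(u)$ at $w_0,\dots,w_{s-1}$. Put*
$$Y_n=\sum_{r=1}^{Z_n}\big(u(T^{m_n}w_{j_r})-u(w_{j_r})\big).$$
*Then*
$$u(x_{n+1})-u(x_n)=\mathbb EY_n,\qquad c(x_{n+1})-c(x_n)=\tfrac12\Gamma''(\xi)\operatorname{Var}Y_n,$$
*where $\xi$ lies between the extreme values of $u$ at the points of step $n$. Moreover $\operatorname{Var}Y_n\ge V_s$, where $V_i$ is the variance of $u$ over the weighted points averaged in $w_i$.*

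*Proof:* Start a process at $u(w_s)$. Add $u(T^{m_n}w_j)-u(w_i)$ when the walk moves from $i$ to $j$, and add $u(x_n)-u(w_i)$ when it stops at $i$. By (1) this is a martingale, and its final value is $u(x_n)+Y_n$. This gives the first identity. It also gives $\operatorname{Var}Y_n=\sum_{i\ge1}P_iV_i$, where $P_i$ is the probability of visiting $i$, and $P_s=1$. By Taylor's formula,
$$c(w_i)=\pi_i^nc(x_n)+\sum_j\pi^n_{ij}c(w_j)+\tfrac12\Gamma''(\xi_i)V_i .$$
Thus $c(x_{n+1})-c(x_n)=\frac12\sum_iP_i\Gamma''(\xi_i)V_i$, and the intermediate value theorem completes the proof. □

**Lemma 2** *Let $\mathcal K=\{|y|\le\omega u\}$, where $\omega>0$. Suppose that $T$ maps a compact convex set $\Delta$ continuously into itself, with $Tw-w\in\mathcal K$ on $\Delta$. If some iterate lies in $\Delta$, then $\{x_n\}$ converges to a fixed point in $\Delta$.*

*Proof:* From that iterate on, $x_{n+1}$ and the points of step $n$ lie in $\Delta\cap(x_n+\mathcal K)$. Hence $\{x_n\}$ has finite length and has a limit $z$.

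Suppose that $Tz\ne z$. Then $u(Tw)>u(z)$ on $\Delta\cap(z+\mathcal K)$. By compactness there is $r>0$ such that $u(Tw)\ge u(x_n)+r$ on $\Delta\cap(x_n+\mathcal K)$ for all large $n$. Since $u(T^mw)\ge u(Tw)$, we get $u(x_{n+1})-u(x_n)\ge r(1-q_{n,0})$. This contradicts (H2). □

We next describe the mappings used in the construction. Identify the given normed plane with $\mathbb R^2$ so that its unit ball lies in the Euclidean unit disc and touches the unit circle at $e_1$. Thus $\|\cdot\|\ge|\cdot|$ and $\|e_1\|=1$. Put
$$C=[-1,1]\times[0,1],\qquad F=[-1,1]\times\{1\}.$$

Fix $0<\varepsilon\le1$. Choose a smooth $\chi_0:[0,1)\to[0,1]$ that vanishes on a sequence of compact intervals tending to $1$, but does not vanish identically near $1$. We call these intervals *plateaus*. Define
$$e(t)=\frac\varepsilon2(1-t),\qquad\lambda(t)=1+\frac\varepsilon4\Big(\int_t^1\chi_0\Big)^2,$$
$$\Omega=\{(p,t):0\le t<1,\ \lambda(t)|p|\le1\},\qquad\Phi_0(p,t)=(\lambda(t)p,t).$$
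The function $\lambda$ is nonincreasing and is constant on each plateau. It satisfies $1<\lambda<1+e$ and $\lambda'^2<\lambda^2-1$.

**Definition 3** A *frame* is a positively oriented basis $(B,D)$. It is *$\delta$-good* if
$$\|B\|<1+\delta\qquad\text{and}\qquad\min_{r\in\mathbb R}\|B+rD\|>1.$$
A *chart* is a smooth map $\Phi:\Omega\to\mathbb R^2$ that equals $\Phi_0$ outside a compact subset of $\operatorname{int}\Omega$, and whose partial derivatives $(\Phi_p,\Phi_t)$ form an $e(t)$-good frame at every $(p,t)$.

Goodness is an open condition and is unaffected by positive rescaling of $D$. It implies
$$|\alpha|\le\|\alpha B+\beta D\|\qquad(\alpha,\beta\in\mathbb R). \tag{4}$$
The map $\Phi_0$ is a chart, since for its frame the Euclidean distance from $0$ to $B+\mathbb RD$ is $\lambda/\sqrt{1+\lambda'^2p^2}>1$.

Every chart is a diffeomorphism onto $C\setminus F$. Indeed, $\Phi\circ\Phi_0^{-1}$, extended by the identity, is a proper local diffeomorphism of $\mathbb R^2$. It is therefore a global diffeomorphism.

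**Definition 4** A *configuration* consists of a chart $\Phi$, a *front* $a\in[0,1)$, and a positive nonincreasing step function $v$ on $[0,a)$, subject to two requirements. First, $v$ is constant on each of finitely many intervals, called *strips*, and each strip takes time at least $1$ to cross at speed $v$. Second, in the operator norm,
$$\Big\|D\Phi(p,t')\begin{pmatrix}1&0\\0&v(t')/v(t)\end{pmatrix}D\Phi(p,t)^{-1}\Big\|\le1+2e(t') \tag{5}$$
whenever $(p,t)\in\Omega$ and $t\le t'<a$.

Let $S^kt$ be the position at time $k$ of a particle that starts at $t$, moves with speed $v$, and is at rest on $[a,1)$. The mapping of the configuration is given by
$$T\Phi(p,t)=\Phi(p,S^1t),\qquad T|_F=\mathrm{id}.$$
It is continuous on $C$, preserves $\operatorname{int}C$, and satisfies $T^k\Phi(p,t)=\Phi(p,S^kt)$. Changing the chart beyond the front does not change $T$.

An *extension* is a configuration with a later front and with the same chart and speeds up to the old front. Its *speed* is the supremum of $v\|\Phi_t\|$ over the new strips. The new mapping differs uniformly from the old one by at most this speed. Consequently:

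**(P)** Any finite number of steps of the iteration change arbitrarily little under all sufficiently slow extensions.

Call $[a,a']$ *short* if $\|D\Phi(p,t')D\Phi(p,t)^{-1}\|\le1+e(a')$ whenever $(p,t)\in\Omega$ and $a\le t\le t'\le a'$. A short interval may be added as a strip with any sufficiently small speed. To check (5), let $t$ lie in an old strip and $t'$ in the new one. By (4), the left side is at most $1+e(t')+C_0v(t')\|\Phi_t(p,t')\|$, where $C_0$ depends only on the old configuration.

Every compact subinterval of $[0,1)$ splits into finitely many short intervals. So the front can be advanced to any level below $1$ by an arbitrarily slow extension.

Fix $x_1\in\operatorname{int}C$. We say that the iteration *settles at* $(p,t)$ if $x_n\to\Phi(p,t)$, where $(p,t)\in\operatorname{int}\Omega$ and $t\ge a$. The next lemma moves this limit along an orbit.

**Lemma 3** *Suppose that the iteration settles at $(p,t)$. Let $t<b<1$ and $\eta>0$. There is an arbitrarily slow extension, with the same chart and with front $b$, in which the iteration settles within $\eta$ of $(p,b)$.*

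*Proof:* Divide $[t,b]$ into pieces of length $\ell$, and advance the front one piece at a time. The estimates below refer to $\ell\to0$. They are uniform on a compact neighbourhood of $\{p\}\times[t,b]$ in $\operatorname{int}\Omega$.

Suppose that the iteration settles at $(\bar p,\bar t)$ and that the next front is $a'\in(\bar t,\bar t+\ell]$. Choose affine coordinates $(y,u)$ in which $\Phi$ agrees with the identity to first order at $(\bar p,\bar t)$. For a suitable $\omega=o(1)$, the new mapping has two properties within distance $3\ell$ of this point: $Tw-w\in\mathcal K$, and either $Tw=w$ or $u(Tw)\le a'+\omega\ell$.

By (P), if the extension is slow enough, some $x_{n_0}$ lies within $\omega\ell$ of the point. The triangle $(x_{n_0}+\mathcal K)\cap\{u\le a'+\omega\ell\}$ is then invariant. By Lemma 2, the iteration settles at $(\bar p+o(\ell),a'+o(\ell))$. There are $O(1/\ell)$ pieces, so the total error is $o(1)$. □

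We now move the limit across the orbits. It is essential that the constant $\kappa$ below does not depend on $\|\Phi_t\|$.

**Lemma 4** *Let $Q$ be a compact set of $\delta$-good frames. There is $\kappa\in(0,1)$, depending only on $Q$, $\delta$, the norm and the scheme, with the following property.*

*Let $\Phi$ be a chart, and put $f=\|\Phi_t\|$. Let $E\subset\operatorname{int}\Omega$ be a compact set on which $e(t)>\delta$ and $(\Phi_p,\Phi_t/f)\in Q$. Let $\ell>0$ be sufficiently small in terms of these data. Suppose that the iteration settles at $(p,t)\in E$ in a configuration whose chart equals $\Phi$ beyond the front.*

*Then, for either sign, there is an arbitrarily slow extension, whose chart equals $\Phi$ beyond the new front, in which the iteration settles at a point $(p',t')$ with*
$$\kappa\ell\le\pm(p'-p)\le\ell,\qquad \frac{12\ell}{f(p,t)}\le t'-t\le\frac{13\ell}{f(p,t)}. \tag{6}$$

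*Proof:* Introduce parameters $(c,\tau)$ by
$$(c,\tau)\mapsto\big(p+\ell c,\ t+\ell(\tau+6)/f(p,t)\big).$$
The present limit has parameters $(0,-6)$. In the image use affine coordinates $(y,u)$ with basis $\ell(\Phi_p,\Phi_t/f)(p,t)$, giving this limit the coordinates $(0,-6)$. As $\ell\to0$, the map $\Phi$ in these coordinates tends to the identity in $C^1([-7,7]^2)$, uniformly over $E$.

By compactness of $Q$ there is $\delta_1>0$, independent of $\Phi$, such that the following holds for small $\ell$. Any smooth alteration supported in $(-5,5)^2$, with derivative within $\delta_1$ of the identity there, gives a chart for which $0\le\tau\le1$ is short.

Using a cutoff, first make the chart equal to the identity on $[-4,4]^2$. We shall then replace it there by
$$(y,u)=(c,\tau)+\chi(c)\big(G(\tau),\psi(\tau)-\tau\big). \tag{7}$$
Here $\chi$ is a fixed cutoff equal to $1$ on $[-3,3]$, and $\chi$, $G$ and $\psi-\mathrm{id}$ are supported in $(-4,4)$. Our choices of $G$ and $\psi-\mathrm{id}$ will have $C^1$ norm at most an absolute constant times $\theta_0$. Fix $\theta_0>0$ so small that (7) is a permitted alteration, $0.9\le\psi'\le1.1$, and $|G'|\le0.1$. For $|c|\le3$ we have $u=\psi(\tau)$, and $T$ preserves $c=y-\Gamma(u)$, where $\Gamma=G\circ\psi^{-1}$.

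Let $\eta>0$ be small. The extension has three phases.

1. By Lemma 3, advance the front to $\tau=0$. Fix a large $n_0$ such that the parameters of $x_{n_0}$ are at distance less than $\eta$ from $(0,0)$, and (3) holds for $n\ge n_0$.
2. Add the single strip $0\le\tau\le1$, with a large crossing time $M$. By (P), $x_{n_0}$ remains within $\eta$ of $(0,0)$. Apply Lemma 2 to $(x_{n_0}+\mathcal K)\cap\{u\le1\}$ with $\omega=1/9$. The iteration settles on $\tau=1$, and $c$ changes by at most $1/2$ after time $n_0$.
3. By Lemma 3, advance the front to $\tau=6$, with error less than $\eta$.

It suffices to make the increase of $c$ in phase 2 at least $2\kappa$, with $\kappa$ independent of all sufficiently small $\eta$. We then take $\eta\le\kappa/2$. The opposite sign is obtained by the same argument with $-G$ in place of $G$.

Write $\tau_n$ for the parameter $\tau$ of $x_n$. It is nondecreasing for $n\ge n_0$. Put
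$$h_n=m_n/M,\qquad\Theta_n=\sum_{i\le n}m_i\,\mathbb EZ_i.$$
On $[-\eta,1]$, the mapping $T^{m_n}$ acts on $\tau$ by a nondecreasing function $U_n$ with
$$\min(\tau+h_n,1)\le U_n\tau\le\min(\tau^++h_n,1). \tag{8}$$

*Case 1: $\Theta_n\le C_1m_n$ for all $n$, where $C_1\ge1$.*

Before phase 1, install (7) with $\psi=\mathrm{id}$ and $G(\tau)=\theta_0\tau^2$ on $[-2,2]$. By Lemma 1, the increase of $c$ in phase 2 is $\theta_0\sum_{n\ge n_0}\operatorname{Var}Y_n$. Put $d=1/(5s)$ and $h_*=d/(4C_1)$, and take $\eta\le d/4$.

Call step $n$ *heavy* if $q_{n,0}<1/2$. If only finitely many steps are heavy, take $n_0$ beyond them. Otherwise take $M=2sm_{n_2}$ for a late heavy step $n_2$. In that case (8) gives $\tau_{n_2+1}\ge1/(4s)-\eta\ge d$. In either case, every heavy step with $n\ge n_0$ and $\tau_n<d$ has $h_n\le1/(2s)$.

Let $n_1\ge n_0$ be the first index with $h_{n_1}\ge h_*$. By (1) and (8), $\tau_{n+1}^+\le\tau_n^++h_n\mathbb EZ_n$. Therefore
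$$\tau_{n_1}\le\eta+C_1h_*\le d/2.$$

Consider the steps with $n\ge n_1$ and $\tau_n<d$. If such a step is not heavy, then $x_n$ has weight at least $1/2$ in $w_s$. Each $T^{m_n}w_j$ has $\tau\ge\tau_n+h_*$. Hence
$$\operatorname{Var}Y_n\ge V_s\ge\tfrac12\sum_j\pi^n_{sj}\big(u(T^{m_n}w_j)-\tau_n\big)^2\ge\tfrac12h_*(\tau_{n+1}-\tau_n).$$
If the step is heavy, none of its points reaches $\tau=1$. Thus $h_nZ_n\le Y_n\le(h_n+\eta)Z_n$, and (3) gives
$$\sqrt{\operatorname{Var}Y_n}\ge h_*\sqrt{c_0/2}-s\eta\ge\tfrac12h_*\sqrt{c_0}$$
for small $\eta$. Since $\tau_n\to1$, the increase of $c$ is at least $\frac14\theta_0\min(h_*d,\,c_0h_*^2)$.

*Case 2: $\Theta_n/m_n$ is unbounded.*

Carry out phase 1 with $G=0$ and $\psi=\mathrm{id}$. Only finitely many points occur in the steps before $n_0$. Choose finitely many disjoint closed intervals $I\subset[1/8,3/8]$, of total length more than $1/5$, so that the rectangles $[-4,4]\times I$ miss these points. By (P), they still miss them when $M$ is large. We shall alter the chart only in these rectangles, so the alterations do not affect $x_{n_0}$.

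Take $M=\Theta_{n^*}$, with $n^*$ large and $h^*=m_{n^*}/M$ as small as needed. We may assume that
$$\sum_{n_0\le n\le n^*}h_n\mathbb EZ_n\ge0.9.$$
For every permitted $\psi$, Lemma 1 shows that a step $n_0\le n\le n^*$ starting below $1/2$ advances $\tau$ by at least $0.8h_n\mathbb EZ_n$. Thus $\tau_{n^*+1}\ge1/2$. In particular, $h_n\le h^*$ whenever $n\ge n_0$ and $\tau_n<1/2$.

Fix a nonzero smooth function $\varphi$ supported in $(0,1)$. Let $K$ be a large constant, chosen below. In each $I$, starting from the first iterate with $\tau_n\in I$, repeat the following operation for as long as $[\tau_n,\tau_n+3Kh_n]\subset I$. Put
$$h=h_n,\qquad L=Kh,\qquad\tau_*=\tau_n+sh,\qquad\bar\tau_i=\tau_n+\sum_{n\le l<i}h_l\,\mathbb EZ_l .$$
Let $n'$ be the first index with $\bar\tau_{n'}\ge\tau_*+2L$.

If $h_{n'}>2h$, alter nothing and pass to the first index $i$ with $h_i>2h$. This skips a length of at most $(2K+3s)h$. Since $h$ more than doubles from one such occasion to the next, the total length skipped in this way is $O(Kh^*)$.

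Otherwise $h\le h_i\le2h$ for $n\le i\le n'$. On $[\tau_*,\tau_*+L]$ put $\sigma=(\tau-\tau_*)/L$ and
$$\psi(\tau)=\tau+\theta L\varphi'(\sigma),\qquad G(\tau)=L\Big(\theta\varphi(\sigma)+\tfrac12\theta^2\varphi'(\sigma)^2\Big),$$
where $\theta=\pm\theta_0$. The points of steps $n_0,\dots,n-1$ have $\tau\le\tau_*$, so those steps are unchanged. Differentiation gives
$$\psi'=1+\theta\varphi'',\qquad\Gamma'\circ\psi=\theta\varphi',\qquad(\Gamma''\circ\psi)\,\psi'^2=\frac{\theta\varphi''+\theta^2\varphi''^2}{L}. \tag{9}$$

In the next estimates the implied constants depend only on $s$ and $\varphi$. For $n\le i<n'$, the points of step $i$ have $\tau\in[\tau_i,\tau_i+2sh]$. Hence
$$Y_i=h_iZ_i\big(\psi'(\tau_i)+O(1/K)\big),\qquad\tau_{i+1}-\tau_i=h_i\mathbb EZ_i\big(1+O(1/K)\big).$$
Since $\sum_{n\le i<n'}\mathbb EZ_i=O(K)$, it follows that $\tau_i=\bar\tau_i+O(h)$ for $n\le i\le n'$. For large $K$ we therefore have
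$$\tau_*+L\le\tau_{n'}\le\tau_n+3L.$$
So the steps from $n'$ on do not meet this alteration.

Put $\bar\sigma_i=(\bar\tau_i-\tau_*)/L$. Using Lemma 1, (9) and $\mathbb EZ_i^2\le s\,\mathbb EZ_i$, we obtain
$$c(x_{n'})-c(x_n)=\sum_{n\le i<n'}\frac{h_i^2\operatorname{Var}Z_i}{2L}\Big(\theta\varphi''(\bar\sigma_i)+\theta_0^2\varphi''(\bar\sigma_i)^2\Big)+O(h/K).$$
The numbers $\bar\sigma_i$ do not depend on $\theta$. Choose the sign of $\theta$ so that the terms linear in $\theta$ have a nonnegative sum. By (3),
$$\frac{h_i^2\operatorname{Var}Z_i}{L}\ge c_0h(\bar\sigma_{i+1}-\bar\sigma_i).$$
The remaining sum is thus bounded below by a Riemann sum of mesh $O(1/K)$. This gives
$$c(x_{n'})-c(x_n)\ge\tfrac12c_0\theta_0^2h\int_0^1\varphi''^2-O(h/K)\ge c_1h.$$
Here $c_1=\frac14c_0\theta_0^2\int\varphi''^2$, and $K$ is now fixed in terms of $s$, $c_0$, $\theta_0$ and $\varphi$. Continue from $n'$.

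For small $h^*$, the blocks $[\tau_n,\tau_{n'}]$ containing an alteration have total length at least $1/6$. Each has length at most $3Kh$ and gains at least $c_1h$. All other steps from $n_0$ on leave $c$ unchanged. The total increase is therefore at least $c_1/(18K)$. □

Lemma 4 moves the limit only at a small angle to the orbits. The next lemma makes a prescribed curve meet the orbits at such an angle.

**Lemma 5** *Let $J$ be a plateau, and let $\lambda-1<\delta<\min_Je$, where $\lambda$ denotes the constant value on $J$. There is a compact set $Q$ of $\delta$-good frames with the following property.*

*Let $[a,b]\subset J$. Let $g$ be a smooth function with $g'$ supported in $(a,b)$, whose graph $\{(g(t),t):a\le t\le b\}$ lies in $\operatorname{int}\Omega$. For every $\kappa'>0$ there is a chart $\Phi$, equal to $\Phi_0$ outside $a<t<b$, such that near this graph*
$$(\Phi_p,\Phi_t/\|\Phi_t\|)\in Q,\qquad|g'(t)|<\kappa'\|\Phi_t\|. \tag{10}$$

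*Proof:* Choose a norm $N$, smooth away from $0$, with three properties:

- $N^2-\delta_0|\cdot|^2$ is convex for some $\delta_0>0$;
- its unit circle $\Sigma$ lies in $\{1<\|\cdot\|<1+\delta\}$;
- $\Sigma$ passes through $\lambda e_1$ with a vertical tangent.

To obtain $N$, average $\|\cdot\|/\lambda$ smoothly over small rotations, and add a small multiple of $|\cdot|^2$ to the square of the result. As the approximation improves, the rightmost point of the new unit circle tends to $\lambda e_1$. This is because $e_1$ is the only point of the original unit ball with first coordinate $1$. A linear map close to the identity and fixing $e_2$ then moves that point to $\lambda e_1$.

Let $\mathbf t(A)$ be the counterclockwise Euclidean unit tangent to the level curve of $N$ at $A\ne0$. Call $(B,r\mathbf t(B))$, with $B\in\Sigma$ and $r>0$, a *tangent frame*. Every tangent frame is $\delta$-good, since its tangent line lies in $\{N\ge1\}$. The tangent frames whose second vector has norm $1$ form a compact set. Let $Q$ be a compact neighbourhood of this set consisting of $\delta$-good frames. It does not depend on $g$ or $\kappa'$.

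If $r\in\mathbb R$ and $N(A)>|r|$, there is a unique tangent frame $(B,D)$ with $A=rB+D$. For $r\ne0$, this says that the tangent rays of $|r|\Sigma$ with a fixed orientation cover its exterior exactly once. For $r=0$, it says that $\mathbf t$ is a bijection from $\Sigma$ to the circle. Write $B=\mathbf b(r,A)$. The function $\mathbf b$ is smooth by the implicit function theorem, since $\Sigma$ has nonzero curvature.

Put $A_0(t)=g'(t)\lambda e_1+e_2$ and $B_0=\lambda e_1=\mathbf b(g',A_0)$. Fix a large $R>\max N(A_0)$. On the compact set
$$\mathcal A=\{(t,A):a\le t\le b,\ N(A_0(t))\le N(A)\le3R\}$$
we have $N(A)>|g'(t)|$. Below, $C'$ denotes constants that may depend on $N$, $g$ and $R$, but not on $\rho$, $k$ or the frequencies.

Choose smooth cutoffs $\chi_1,\chi_2$ with values in $[0,1]$. The first is supported in $(a,b)$ and equals $1$ on $\operatorname{supp}g'$. The second equals $1$ on $[0,R]$ and vanishes on $[2R,\infty)$. Put $\mathbf u(A)=2\delta_0^{-1/2}N(A)\mathbf t(A)$. For a small $\rho>0$, and frequencies $\omega_k$ to be chosen, define functions of $t$ by
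$$r_k=\rho\,\chi_1(t)\,\chi_2(N(A_{k-1})),$$
$$A_k=\big(1+r_k^2\cos(2\omega_kt)\big)A_{k-1}+r_k\sin(\omega_kt)\,\mathbf u(A_{k-1}),\qquad B_k=\mathbf b(g',A_k).$$
Strong convexity of $N^2$ gives
$$N(A_k)^2\ge N(A_{k-1})^2\Big[\big(1+r_k^2\cos(2\omega_kt)\big)^2+4r_k^2\sin^2(\omega_kt)\Big]\ge(1+2r_k^2)N(A_{k-1})^2 .$$
No change occurs where $N(A_{k-1})\ge2R$. Hence, for small $\rho$, every $(t,A_k(t))$ lies in $\mathcal A$, and
$$|A_k-A_{k-1}|+|B_k-B_{k-1}|\le C'\rho.$$
After a finite number $k^*$ of steps, independent of the frequencies, we have $N(A_{k^*})\ge R$ on $\operatorname{supp}g'$.

We now realize these vectors as derivatives. Use the coordinates $(\xi,t)$, where $\xi=p-g(t)$. In them, the partial derivatives of a map $\Phi$ are $(\Phi_p,\ g'\Phi_p+\Phi_t)$. For $\Phi_0$ they are $(B_0,A_0)$. Put
$$H_k(t)=\omega_k^{-1}\Big[\tfrac12r_k^2\sin(2\omega_kt)A_{k-1}-r_k\cos(\omega_kt)\,\mathbf u(A_{k-1})\Big].$$
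Then $|H_k|\le C'\rho/\omega_k$ and $H_k'=A_k-A_{k-1}+O(1/\omega_k)$. The constant in the last term depends only on earlier choices.

Let $\chi_3$ be a smooth cutoff supported in $[-1,1]$ and equal to $1$ near $0$. With $\omega_k'\ge\omega_k$, define
$$\Phi_k=\Phi_{k-1}+\chi_3(\omega_k\xi)H_k(t)+\xi\,\chi_3(\omega_k'\xi)\big(B_k(t)-B_{k-1}(t)\big). \tag{11}$$

We maintain the strict inequality $|D\Phi_k-(B_k,A_k)|<\rho$ on $\xi=0$, with derivatives taken in $(\xi,t)$. Suppose that it holds for $k-1$. Choose $\omega_k$ so large that this inequality for $k-1$ holds throughout $|\xi|\le1/\omega_k$, and that the error in $H_k'$ is smaller than the remaining slack on $\xi=0$. Then choose $\omega_k'$ so large that the $t$-derivative of the last term in (11) is at most $\rho$.

The inequality now holds for $k$. The two added terms are supported in $|\xi|\le1/\omega_k$, and their derivatives are at most $C'\rho$ everywhere. By induction, at every point with $a\le t\le b$ the derivative $D\Phi_k$ is within $C'\rho$ of some $(B_i(t),A_i(t))$. The constant does not grow with $k$, because each alteration takes place only where the previous error is less than $\rho$.

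Put $\Phi=\Phi_{k^*}$. Its frames over $[a,b]$ are within $C'\rho$ of the compact set of tangent frames determined by $\mathcal A$. For small $\rho$ they are all $\delta$-good. For large frequencies, the alterations are supported in $\operatorname{int}\Omega$. Thus $\Phi$ is a chart, and the first part of (10) holds.

On the graph over $\operatorname{supp}g'$ we have
$$\|\Phi_t\|\ge N(\Phi_t)\ge R-\max|g'|-C'\rho.$$
Taking $R$ large and then $\rho$ small gives the second part of (10) on the graph, and hence near it. □

**Lemma 6** *Let a configuration, $x_1\in\operatorname{int}C$, $z\in F$ and $\eta>0$ be given. There is an arbitrarily slow extension in which $\{x_n\}$ converges to a point within $\eta$ of $z$. The chart is altered only over the interior of one plateau, which contains the new front and may be taken arbitrarily close to $1$.*

*Proof:* Choose a plateau $J$ close to $1$, lying above $x_1$, the front, and all previous alterations. Advance the front to a point $a\in\operatorname{int}J$.

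In the standard coordinates $(y,u)$ of $C$, the mapping $T^{m_n}$ sends $\{u\le a\}$ into $\{u=a\}$ for all large $n$. Hence
$$a-u(x_{n+1})=q_{n,0}\big(a-u(x_n)\big),$$
and $u(x_n)\to a$ by (H2). Once $u(x_n)\in J$, the coordinate $y(x_n)$ stays constant. So the iteration settles at some $(p_0,a)$.

Take $b>a$ in $\operatorname{int}J$. Choose $g$ as in Lemma 5, with $g(a)=p_0$ and $\Phi_0(g(b),b)$ within $\eta/2$ of $z$. Let $Q$ be given by Lemma 5, and let $\kappa$ be given by Lemma 4 for this $Q$. Beyond the front, install the chart of Lemma 5 with $\kappa'=\kappa/14$. Choose $r>0$ so that
$$E=\{a\le t\le b,\ |p-g(t)|\le r\}$$
lies in $\operatorname{int}\Omega$ and (10) holds on $E$.

Apply Lemma 4 repeatedly with one small $\ell<r/2$. Choose the minus sign when $p\ge g(t)$, and the plus sign otherwise. By (6), (10) and uniform continuity of $g'$, each application satisfies $|g(t')-g(t)|\le\kappa\ell$. Hence the inequality $|p-g(t)|\le2\ell$ is preserved, and the process can continue for as long as $t\le b$.

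Each application advances $t$ by at least $12\ell/\max_Ef$. After finitely many applications, the iteration therefore settles within $O(\ell)$ of $(g(b),b)$, at a point where the chart equals $\Phi_0$. Taking $\ell$ small completes the proof. □

**Theorem 1** *Let $X$ be a normed space of dimension at least two, and let $0<\varepsilon\le1$. Let a finite or countable family of admissible schemes be given. There are a compact parallelogram $C\subset X$ and a mapping $T:C\to C$ such that:*

*(a) $T$ is asymptotically nonexpansive, with $k_n\le1+\varepsilon$ for every $n$;*

*(b) $F(T)$ is an edge of $C$, and $\{T^n\}$ converges uniformly on $C$;*

*(c) for every $x_1$ in a dense $G_\delta$ subset of $C$, and every scheme in the family, the set of cluster points of $\{x_n\}$ is the whole edge $F(T)$.*

*In particular, the sequences in (c) converge neither strongly nor weakly.*

*Proof:* Work in a two-dimensional subspace, with $C$ and $F$ as above. List all quadruples consisting of a scheme in the family, a point $x_1$ in a countable dense subset of $\operatorname{int}C$, a point $z$ in a countable dense subset of $F$, and an integer $j\ge1$.

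Begin with the chart $\Phi_0$ and the front $0$. Apply Lemma 6 to the quadruples in turn, using plateaus tending to $1$. After treating a quadruple, fix $n\ge j$ with
$$\|x_n-z\|<1/j. \tag{12}$$
By (P), there is a positive bound on the speed of all later strips that preserves (12), with a fixed margin. Impose this bound from then on.

The charts and speeds stabilize on each set $\{t\le t_0\}$ with $t_0<1$. In the limit we obtain a diffeomorphism $\Phi:\Omega\to C\setminus F$ with $e(t)$-good frames, and a speed $v>0$ on $[0,1)$ satisfying (5). If $t_0$ is the lower endpoint of one of the plateaus used, then $\Phi$ maps $\{t\ge t_0\}$ onto $\{t_0\le u<1\}$.

Each strip takes a finite time, at least $1$, to cross. Hence $S^k$ maps $[0,1)$ into itself and $S^k0\to1$. Define $T\Phi(p,t)=\Phi(p,S^1t)$. The speed bounds ensure that every inequality (12) holds for this $T$.

The mapping $T^k$ is locally Lipschitz on the convex set $C\setminus F$. Since $(S^k)'(t)=v(S^kt)/v(t)$ almost everywhere, its derivative is almost everywhere the operator in (5) with $t'=S^kt$. Therefore
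$$\operatorname{Lip}(T^k)\le1+2e(S^k0).$$
This bound is at most $1+\varepsilon$ and tends to $1$. Extending $T$ to $C$ by continuity proves (a).

Define $P(\Phi(p,t))=p$. By (4), $P$ is $1$-Lipschitz. On horizontal segments arbitrarily close to $F$ we have $P(y,u)=y/\lambda(u)$. Consequently,
$$|P(y,u)-y|\le(1-u)\|e_2\|.$$
Now $P\circ T=P$, and $u(T^kw)\to1$ uniformly in $w$. So $T^kw\to(P(w),1)$ uniformly. Also $u(Tw)\to1$ as $u(w)\to1$, so the same estimate shows that $T$ fixes $F$ pointwise. It fixes no other point, since $v>0$. This proves (b).

Fix a scheme, $z$ and $j$. The starting points for which (12) holds with some $n\ge j$ form an open set. By construction, this set is dense. The intersection of these countably many sets is a dense $G_\delta$, and for its points every element of $F$ is a cluster point.

Finally, (1) and (b) give
$$1-u(x_{n+1})\le q_{n,0}\big(1-u(x_n)\big)+(1-q_{n,0})\,o(1).$$
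By (H2), $u(x_n)\to1$. Thus there are no cluster points outside $F$. □

The next theorem shows that this drift along the fixed point set is the only way in which (2) can fail for compact mappings.

**Theorem 2** *Let $C$ be a nonempty bounded closed convex subset of a uniformly convex Banach space $X$. Let $T:C\to C$ be completely continuous and total asymptotically nonexpansive, with no summability assumption. Let $\{x_n\}$ be given by (2) under one of (C1)–(C4).*

*Then $\operatorname{dist}(x_n,F(T))\to0$, and the cluster points of $\{x_n\}$ form a nonempty compact connected subset of $F(T)$. The sequence converges strongly if $T$ has only one fixed point or if $\dim X\le1$.*

*Proof:* Replacing $C$ by $\overline{\operatorname{co}}(T(C)\cup\{x_1\})$, we may assume that $C$ is compact. By Schauder's theorem, $F(T)\ne\emptyset$. Put
$$\epsilon_n=\sup_{x,y\in C}\big(\|T^nx-T^ny\|-\|x-y\|\big).$$
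Then $\epsilon_n\to0$, and
$$\|x_{n+1}-p\|\le\|x_n-p\|+3\epsilon_n\qquad(p\in F(T)). \tag{13}$$

We first prove a claim, following the reasoning of [7, Lemma 6]. Suppose that along a subsequence $x_n\to x$ and $\|x_{n+1}-p\|\to\|x-p\|$ for some $p\in F(T)$. Then $T^nx_n\to x$ and $x_{n+1}\to x$ along that subsequence.

By compactness we may assume that the coefficients converge, and that $z_n$, $y_n$, $T^nx_n$, $T^nz_n$, $T^ny_n$ converge to $z,y,x',z',y'$. All these points lie in the ball with centre $p$ and radius $\|x-p\|$. We also have $\|y'-p\|\le\|y-p\|$ and $\|x'-y'\|\le\|x-y\|$, and likewise for $z$. By strict convexity, if a convex combination of points of the ball lies on its sphere, then it equals each point having positive weight.

- Under (C1), $y'=z'=x$. Thus $\|x'-x\|\le\|x-y\|=c\|x'-x\|$, with $c<1$.
- Under (C2), $y$ lies on the sphere, so $z'=x$. Thus $\|x'-x\|\le\|x-z\|=a\|x'-x\|$, with $a<1$.
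- Under (C3), $y$ lies on the sphere, so $x'=x$.
- Under (C4), $z$ lies on the sphere, so $x'=x$.

In every case $x'=x$. It follows in turn that $z$, $z'$, $y$ and $y'$ equal $x$, which proves the claim.

Put $d_n=\operatorname{dist}(x_n,F(T))$, and fix $r>0$. We show that there is $r'>0$ such that, for all large $n$,
$$d_n\ge r\quad\Longrightarrow\quad d_{n+2}\le d_n-r'.$$
Otherwise there is a subsequence with $x_n\to x\notin F(T)$ and $d_{n+2}-d_n\to0$. Let $p$ be a fixed point nearest to $x$. By (13), both $\|x_{n+1}-p\|$ and $\|x_{n+2}-p\|$ tend to $\|x-p\|$. Two applications of the claim give $T^nx\to x$ and $T^{n+1}x\to x$ along the subsequence. Continuity gives $Tx=x$, a contradiction.

Together with (13), this yields $\limsup d_n\le r$. Hence $d_n\to0$, and
$$\|x_{n+1}-x_n\|\le2d_n+3\epsilon_n\to0.$$
A relatively compact sequence whose increments tend to zero has a connected cluster set.

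If $F(T)$ is a single point, convergence follows. Suppose that $\dim X=1$ and that the cluster set is a nondegenerate interval. Some iterate then lies in this interval and is a fixed point. The sequence is constant from then on, a contradiction. □

**Corollary 1** *Let $X$ be a uniformly convex Banach space, and fix coefficients satisfying one of (C1)–(C4). The following are equivalent.*

*(i) The scheme (2) converges strongly to a fixed point, from every starting point, for every completely continuous total asymptotically nonexpansive self-mapping of a nonempty bounded closed convex subset of $X$.*

*(ii) It converges weakly, from every starting point, for every asymptotically nonexpansive self-mapping of a nonempty compact convex subset of $X$.*

*(iii) $\dim X\le1$.*

*Proof:* Clearly (i) implies (ii). Remark 1 and Theorem 1 show that (ii) implies (iii). Theorem 2 shows that (iii) implies (i). □

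**Remark 2** The mapping of Theorem 1 is uniformly $(1+\varepsilon)$-Lipschitzian and completely continuous. It is total asymptotically nonexpansive with $\mu_n=0$ and $\zeta(r)=r$. Thus Theorems 2 and 3 of [7] fail in the Euclidean plane if the summability of $\{\nu_n\}$, used in their proofs, is left out.

The mapping depends on the given schemes, and we give no rate for $k_n\to1$. Theorem 1 does not cover schemes violating (H3), such as Schu's iteration with $\alpha_n\to1$, or schemes with anchors or projection steps.
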